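\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE \bf Achievable Performance in Networks Without Product Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which performance targets can be attained robustly by tuning the rates of a finite irreducible Markov process, without assuming reversibility or a product form. The rates are monomials in freely adjustable positive quantities, and the performance measures are steady-state averages of arbitrary functions of the state. A target is robustly achievable if it stays achievable whenever the rates are modulated by a finite environment, which may itself react to the state and to the parameters. We prove that an interior target has this property if and only if an explicit piecewise linear map, built from spanning trees, is not homotopic to a constant. As a consequence, the convex-hull description of the achievable region of product-form networks holds for all their modulated versions, and for closed first-come-first-served networks with phase-type service. In general, the robustly achievable targets form a finite union of relatively open polytopes, and we give an algorithm that computes it from rational data.
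\end{abstract}

\section{Introduction}

Markov processes are a standard tool in the design of queueing, loss and wireless networks. The most tractable models have a product-form steady-state distribution \cite{Kelly}, but this structure is fragile. State-dependent transmission speeds, class-dependent service times and priorities all tend to destroy it.

An operator who can adjust some of the transition rates will want to know which values of the performance measures are within reach. Sanders, Borst and van Leeuwaarden \cite[Thm.~1]{SBL} answered this for reversible networks, extending work of Jiang and Walrand on CSMA \cite{JW}. Suppose that state $x$ has probability proportional to $\exp(A_x\T r+b_x)$, where $r$ is the parameter vector. Then the mean of $A_x$ can be given any value in the relative interior of the convex hull of the vectors $A_x$, and the same holds for linear images of $A_x$. The proof is by convex duality. It needs the product form, and it needs the performance measures to be those that appear in the exponent.

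In this paper we remove both requirements. For a finite irreducible process with monomial rates, and any number of parameters and performance measures, we give a necessary and sufficient condition for a target to be achievable in every modulated version of the process (Theorem~\ref{thm:main}). The theorem of \cite{SBL} is a case in which the condition reduces to the fact that a sphere is not contractible.

The condition yields the exact achievable region of many individual networks without product form. The conclusion of \cite{SBL} holds, for the process and all its versions, as soon as extreme parameters in any direction $r$ drive the process to states that maximize $A_x\T r$ (Theorem~\ref{thm:aligned}). Outside this class, the robustly achievable targets can form a set that is neither convex nor open, and four parameters can control three measures robustly although no three of them can.

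In statistics and toric geometry, the product-form result is known as Birch's theorem \cite{Birch,BN,Fulton}. Bounds on the required parameters are given in \cite{SV,BLNW}. Closer to our question are the generalizations of Birch's theorem in reaction network theory \cite{CMPY,MHR}. In our terms, they keep the product form but let the performance measures differ from the exponents. In particular, M\"uller, Hofbauer and Regensburger \cite{MHR} characterize when such a map is bijective for all coefficients. Bihan, Dickenstein and Giaroli \cite{BDG} use degree theory to obtain sufficient conditions for the existence of a solution. Our criterion does not require uniqueness, treats each target separately, and is also necessary for robust achievability. We know of no earlier criterion of this kind.

Several ingredients are borrowed. Spanning-tree asymptotics go back to Freidlin and Wentzell \cite{FW}, and the stability of steady-state probabilities under relative errors is found in \cite{OC}. The sign conditions in Lemma~\ref{lem:cones} are those behind positive Bergman fans \cite{AKW}. Franek and Kr\v{c}\'al \cite{FK} relate the solvability of equations under small additive errors to extension problems for maps into spheres, and Musin \cite{Musin} obtains existence results from homotopy classes other than the degree. Our main task is to carry out such an extension on an unbounded parameter space using only a finite environment.

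The paper is organized as follows. We introduce the model in \S\ref{sec:model}, state the criterion in \S\ref{sec:results} and apply it in \S\ref{sec:examples}. The proofs are in \S\ref{sec:proof} and \S\ref{sec:consequences}. In \S\ref{sec:algorithm} we compute the set of robustly achievable targets and explain why a degree test would not suffice.

\section{Achievable region}

We write $e_i$ for the $i$-th unit vector, $\one$ for the all-one vector, and $t^+=\max\{t,0\}$. Homotopies between maps into $\R^k$ are always required to avoid the origin. A map into $\R^k\setminus\{0\}$ is \emph{essential} if it is not homotopic to a constant map. A map with empty domain is not essential.

\subsection{Model description}
\label{sec:model}

Let $\Omega$ be a finite state space with a strongly connected graph of transitions. For parameters $r\in\R^d$, the transition $(x,y)$ has rate
\begin{equation}
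Q_{x,y}(r)=q_{x,y}\exp(c_{x,y}\T r), \label{eq:rates}
\end{equation}
where $q_{x,y}>0$ and $c_{x,y}\in\Z^d$. When each parameter is the logarithm of a configurable rate, as in \cite{SBL}, every $c_{x,y}$ is zero or a unit vector. We denote the steady-state distribution by $\pi(r)$.

Each state has a performance vector $f_x\in\R^k$. A target $\gamma$ is \emph{achievable} if $\sum_x\pi_x(r)f_x=\gamma$ for some $r\in\R^d$. Since $\pi(r)$ is positive, such a target lies in the relative interior $\cA$ of the convex hull of the $f_x$. Measures that are affine functions of the others can be discarded. Unless stated otherwise, we therefore assume that the $f_x$ affinely span $\R^k$, with $k\ge1$, so that $\cA$ is open.

We consider two ways of changing the model. A \emph{version} is an irreducible process on $\Omega\times Z$, with $Z$ finite and rates of the form \eqref{eq:rates}, in which each transition changes one coordinate. It can move from $(x,z)$ to $(y,z)$ exactly when $(x,y)$ is a transition, and does so at rate $q_{x,y}(z)\exp(c_{x,y}\T r)$, with arbitrary constants $q_{x,y}(z)>0$. The moves of the environment $z$ may depend on $x$ and $r$. The performance in state $(x,z)$ is $f_x$. The original process is a version with $|Z|=1$.

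A \emph{perturbation} keeps the state space $\Omega$, but replaces each $q_{x,y}$ by a continuous function of $r$ that is bounded away from zero and infinity.

We call $\gamma$ \emph{robustly achievable} if it is achievable in every version. The parameters that achieve it may depend on the version. These targets form the \emph{robust region}.

\subsection{Achievable performance measures}
\label{sec:results}

Let $\mathcal T_x$ be the set of spanning trees of the transition graph with all edges directed towards $x$. The Markov chain tree theorem \cite[Ch.~6]{FW} states that $\pi_x(r)$ is proportional to
\begin{equation}
W_x(r)=\sum_{\tau\in\mathcal T_x}\prod_{(y,y')\in\tau}Q_{y,y'}(r). \label{eq:tree}
\end{equation}
Let $c_\tau$ be the sum of the exponent vectors of the edges of $\tau$, and define
\[
H_x(r)=\max_{\tau\in\mathcal T_x}c_\tau\T r .
\]
A state is \emph{dominant} at $r$ if it maximizes $H_x(r)$. By \eqref{eq:tree}, these are the states for which $\pi_x(tr)$ does not tend to zero as $t\to\infty$.

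Fix $\gamma\in\cA$ and put $a_x=f_x-\gamma$. For every $v\ne0$ the numbers $v\T a_x$ take both signs, so we can define
\[
h_v(r)=\max\{H_x(r): v\T a_x>0\}.
\]
Consider the hyperplanes through the origin that are spanned by vectors $a_x$. Let $\cN$ be the finite set of their normals $v$, of both signs, scaled so that $\|v\|_\infty=1$. For $k=1$ this means $\cN=\{-1,1\}$. Finally, let
\begin{equation}
\Phi(r)=\sum_{v\in\cN}h_v(r)\,v,\qquad D=\{r:\Phi(r)\neq0\}. \label{eq:Phi}
\end{equation}
The map $\Phi$ is continuous, piecewise linear and positively homogeneous. It depends on $\gamma$ but not on the constants $q_{x,y}$. It does not change if a common function is added to all $H_x$.

\begin{theorem}
\label{thm:main}
For a finite irreducible process with rates \eqref{eq:rates} and a target $\gamma\in\cA$, the following are equivalent:
\begin{itemize}
\item[\textnormal{(i)}] $\gamma$ is achievable in every version;
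\item[\textnormal{(ii)}] $\gamma$ is achievable in every perturbation;
\item[\textnormal{(iii)}] $\Phi:D\to\R^k\setminus\{0\}$ is essential.
\end{itemize}
If \textnormal{(iii)} fails, then $\gamma$ is missed by a version in which each rate of the environment is constant or a constant multiple of some $\exp(r_i)$. This version is reversible whenever the original process is.
\end{theorem}

We call the process \emph{aligned} with vectors $A_x\in\R^d$ if, for every $r$, each state that is dominant at $r$ maximizes $A_x\T r$.

\begin{theorem}
\label{thm:aligned}
Suppose that a finite irreducible process with rates \eqref{eq:rates} is aligned with $(A_x)$. Let $f_x=BA_x$ for a matrix $B$ of any rank. Then, in every version and every perturbation, the achievable targets are exactly the points of the relative interior of the convex hull of the $f_x$.
\end{theorem}

If $\pi_x(r)$ is proportional to $\exp(A_x\T r+b_x)$, then $H_x(r)-A_x\T r$ does not depend on $x$, and the process is aligned. Theorem~\ref{thm:aligned} therefore contains both parts of \cite[Thm.~1]{SBL}. For other processes, the following facts help in checking condition (iii).

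\begin{proposition}
\label{prop:tools}
\textnormal{(a)} Let $\psi:D'\to\R^k$ be continuous on a set $D'\subseteq\R^d$, with $\psi(r)\T a_x>0$ whenever $x$ is dominant at $r$. Then $D'\subseteq D$, and $\Phi$ and $\psi$ are homotopic on $D'$.

\textnormal{(b)} If $D=\R^d\setminus\{0\}$, then $\Phi$ is homotopic to $r\mapsto\sum_x\pi_x(r)a_x$ outside a large ball.

\textnormal{(c)} For $k=1$, $\Phi$ is essential if and only if it takes both signs. For $k=d\ge2$, it is essential if and only if $D=\R^d\setminus\{0\}$ and its degree on the unit sphere is nonzero. For $k>d$, it is never essential.
\end{proposition}

We illustrate these results before proving them.

\subsection{Examples}
\label{sec:examples}

\subsubsection{CSMA network with state-dependent rates}

Let $\Omega\subseteq\{0,1\}^d$ consist of the independent sets of an interference graph. An unblocked node $i$ activates at rate $q_i(x,z)\exp(r_i)$, and an active node deactivates at rate $q_i'(x,z)$. Here $q_i$ and $q_i'$ are arbitrary positive functions of the whole network state and of a finite irreducible channel process $z$. In general there is no product form, but this is a version of the usual model. By Theorem~\ref{thm:aligned}, the achievable vectors of activity probabilities still form the interior of the convex hull of $\Omega$.

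\subsubsection{Closed first-come-first-served network}

There are $d$ single-server stations, and station $i$ serves in order of arrival at speed $\exp(r_i)$. Customer $l\in\{1,\dots,n\}$ follows its own irreducible routing matrix on a set $R_l$ of stations. Service requirements are independent, with phase-type distributions that depend on the customer and the station. A state records the order of each queue and the service phases. Let $\Omega$ be a closed communicating class, and let $f_x$ be the vector of queue lengths.

A customer waits for at most $n-1$ others, so its mean sojourn time at station $i$ is within constant factors of $\exp(-r_i)$. Its relative visit frequencies do not depend on $r$. By Little's law, the probability that customer $l$ is at $i\in R_l$ is thus within constant factors of $\exp(-r_i)/\sum_{j\in R_l}\exp(-r_j)$. In a dominant state every customer is therefore at a slowest station of its route.

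It follows that the process is aligned with $A_x=-f_x$ and that $\min_xf_x\T r=\sum_l\min_{i\in R_l}r_i$. The achievable mean queue lengths are thus exactly the relative interior of the Minkowski sum $\sum_l\operatorname{conv}\{e_i:i\in R_l\}$.

\subsubsection{Aggregate probabilities and priorities}
\label{sec:aggregate}

Partition $\Omega$ into nonempty sets $\Omega_0,\dots,\Omega_k$, and let $f_x=e_j$ on $\Omega_j$, with $e_0=0$. Define
\begin{equation}
G_j=\max_{x\in\Omega_j}H_x,\qquad \varphi=(G_j-G_0)_{j=1}^k. \label{eq:varphi}
\end{equation}
Put $\gamma_0=1-\sum_{j\ge1}\gamma_j$. For $x\in\Omega_j$ we have $\varphi\T a_x=G_j-\sum_{l=0}^k\gamma_lG_l$. Where $\varphi\ne0$, this is positive for every dominant $x$. Where $\varphi=0$, all $h_v$ coincide and $\Phi=0$. By Proposition~\ref{prop:tools}(a), the robust region is the whole open simplex if $\varphi$ is essential on $\{\varphi\ne0\}$, and it is empty otherwise.

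For instance, let one channel be idle (state $0$) or held by a class $i\in\{1,\dots,d\}$, and take $\Omega_j=\{j\}$. Class $i$ arrives at rate $\lambda_i=\exp(r_i)$, seizes the channel if it is idle or held by a class $j>i$, and leaves at rate $1$. With $L_i=1+\sum_{j\le i}\lambda_j$, we have $\pi_i=\lambda_i/(L_{i-1}L_i)$ for $i\ge1$, and $\pi_0+\sum_{j>i}\pi_j=1/L_i$. Normalize so that $\max_jH_j=0$, and put $M_i=\max\{0,r_1,\dots,r_i\}$. Then
\begin{align*}
M_i&=-\max\{H_0,H_{i+1},\dots,H_d\},\\
r_i&=H_i+M_{i-1}+M_i .
\end{align*}
Hence $\varphi:\R^d\to\R^d$ is injective, so it has degree $\pm1$. Every positive distribution is robustly achievable. This process is not aligned with the vectors $e_j$: for $d=2$ and $r=(1,2)$, the dominant state is $1$.

\subsubsection{Two interfering transmitters}

Transmitter $i\in\{1,2\}$ switches on at rate $\exp(r_i)$ and off at rate $1$, independently of the other. We may take $H_x(r)=x\T r$ for $x\in\{0,1\}^2$. Let the data rates be $f_x=x$, except that $f_{11}=(\beta,\beta)$ with $0<\beta<1/2$. Let $\Gamma$ be the closed polygon through $f_{00},f_{10},f_{11},f_{01}$.

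Suppose that $\gamma\in\cA\setminus\Gamma$. For $r\neq0$ the dominant states form a vertex or an edge of the square, so their performance vectors can be strictly separated from $\gamma$. Hence $D=\R^2\setminus\{0\}$. The performance is the bilinear interpolation of the $f_x$ at the two activity probabilities. As $r$ goes around a large square, it therefore follows $\Gamma$ closely. By Proposition~\ref{prop:tools}, $\gamma$ is robustly achievable exactly when it lies inside $\Gamma$.

If $\gamma$ lies strictly between $f_{10}$ and $f_{11}$, then $h_v(e_1)=h_{-v}(e_1)$ for all $v$. So $\Phi(e_1)=0$, and $\gamma$ is not robustly achievable. The edge from $f_{01}$ to $f_{11}$ is symmetric. If $\gamma=f_{11}$, then state $11$ does not enter \eqref{eq:Phi}. The map $\Phi$ is then that of a two-node CSMA network, and it is essential.

The robust region is thus a nonconvex open quadrilateral together with its reflex vertex. The unmodulated process achieves more, for example $\one/(4(1-\beta))$.

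\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We first show that $\Phi$ describes, up to homotopy, how the performance deviates from $\gamma$ at extreme parameters. This gives (iii)$\Rightarrow$(ii), and averaging over the environment gives (ii)$\Rightarrow$(i). When (iii) fails, we compactify the parameter space and construct weights for the states that keep the performance away from $\gamma$. A finite environment then implements these weights.

For $v\ne0$ let $m_v=h_v-h_{-v}$, and define
\[
m=\max_{v\in\cN}m_v,\qquad Y(r)=\{v\ne0:m_v(r)>0\}.
\]
Because $m_{-v}=-m_v$, we have $m\ge0$ and
\begin{equation}
\Phi(r)=\sum_{v\in\cN}m_v(r)^+v. \label{eq:Phiplus}
\end{equation}

\begin{lemma}
\label{lem:cones}
\textnormal{(a)} Every $v\neq0$ is a positive combination of vectors $v_j\in\cN$ such that each $v_j\T a_x$ is zero or has the sign of $v\T a_x$.

\textnormal{(b)} $Y(r)$ is closed under positive combinations.

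\textnormal{(c)} The conditions $r\in D$, $m(r)>0$ and $Y(r)\ne\emptyset$ are equivalent, and they imply $\Phi(r)\in Y(r)$.
\end{lemma}

\begin{proof}
(a) The vectors $u$ for which each $u\T a_x$ is zero or has the sign of $v\T a_x$ form a polyhedral cone containing $v$. It is pointed because the $a_x$ span $\R^k$, so it is generated by its extreme rays. Each extreme ray is orthogonal to $k-1$ linearly independent $a_x$, and thus contains an element of $\cN$.

(b) A vector $v$ lies in $Y(r)$ if and only if, for some $t$, the numbers $v\T a_x$ with $H_x(r)\ge t$ are nonnegative and not all zero. If $v$ and $v'$ have this property at levels $t\ge t'$, then their positive combinations have it at level $t$.

(c) Let $v\in Y(r)$, and let $x$ attain the maximum defining $h_v(r)$. Some $v_j$ from (a) has $v_j\T a_x>0$. Then $h_{v_j}\ge h_v>h_{-v}\ge h_{-v_j}$ at $r$, so $m(r)>0$. If $m(r)>0$, then \eqref{eq:Phiplus} and (b) give $\Phi(r)\in Y(r)$, so $r\in D$. If $r\in D$, then $Y(r)\neq\emptyset$ by \eqref{eq:Phiplus}.
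\end{proof}

For a given perturbation, define $W_x$ by \eqref{eq:tree} and let
\[
g(r)=\sum_xW_x(r)a_x,\quad S_v(r)=\sum_xW_x(r)(v\T a_x)^+.
\]
The target is attained at $r$ if and only if $g(r)=0$. Since $W_x$ is within constant factors of $\exp(H_x)$, there is a $C\ge1$ with
\begin{equation}
C^{-1}e^{m_v(r)}\le \frac{S_v(r)}{S_{-v}(r)}\le Ce^{m_v(r)} \label{eq:ratio}
\end{equation}
for all $r\in\R^d$ and $v\in\cN$. Put $M=\ln(3C)$ and $D_M=\{r:m(r)>M\}$.

\begin{lemma}
\label{lem:infinity}
On $D_M$, the map $g$ has no zeros and is homotopic to $\Phi$. It is essential on $D_M$ if and only if $\Phi$ is essential on $D$.
\end{lemma}

\begin{proof}
For $0\le t\le M$ let $\Phi_t=\sum_{v\in\cN}(m_v-t)^+v$. By Lemma~\ref{lem:cones}(b), $\Phi_t$ has no zeros on $D_M$. If $m_v>M$, then $v\T g=S_v-S_{-v}>0$ by \eqref{eq:ratio}. Hence $\Phi_M\T g>0$ on $D_M$, and the segment from $\Phi_M$ to $g$ avoids the origin. This proves the first claim.

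The maps $r\mapsto(1+tM/m(r))r$, $0\le t\le1$, deform $D$ within itself into $D_M$. So $\Phi$ is essential on $D$ if and only if it is essential on $D_M$.
\end{proof}

\subsubsection{Sufficiency}

If a perturbation misses $\gamma$, then $g$ has no zeros on the contractible space $\R^d$, so none of its restrictions is essential. By Lemma~\ref{lem:infinity}, $\Phi$ is not essential. Thus (iii) implies (ii).

Next, consider a version with steady-state distribution $\tilde\pi(r)$, and let
\[
\bar q_{x,y}(r)=\frac{\sum_z\tilde\pi_{x,z}(r)q_{x,y}(z)}{\sum_z\tilde\pi_{x,z}(r)}.
\]
These functions are continuous and lie between $\min_zq_{x,y}(z)$ and $\max_zq_{x,y}(z)$, so they define a perturbation. When the balance equations of the version are summed over $z$, the moves of the environment cancel. What remains says that the marginal of $\tilde\pi(r)$ on $\Omega$ is the steady-state distribution of this perturbation. Thus (ii) implies (i).

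\subsubsection{Necessity}

From now on $W_x$, $g$, $C$ and $M$ refer to the original process.

Let $u_1,\dots,u_J$ list $e_1,\dots,e_d$ and all nonzero differences $c_\tau-c_{\tau'}$ for spanning trees with arbitrary roots. Let $K$ be the Minkowski sum of the segments $[0,u_j]$, and let $E=K\cap\Z^d$. A \emph{sensor} is the process on $E$ that moves from $s$ to $s+e_i$ at rate $\exp(r_i)$ and back at rate $1$, whenever both points lie in $E$. It is reversible with respect to the distribution $\nu(r)$ in which $\nu_s(r)$ is proportional to $\exp(s\T r)$.

Let $\cX$ be the closure of $\nu(\R^d)$ in the simplex of distributions on $E$. We use Birch's theorem in its closed form \cite[Ch.~9]{BN}, \cite[\S4.2]{Fulton}: taking means is a homeomorphism from $\cX$ onto $K=\operatorname{conv}E$, and $r\mapsto\sum_s\nu_s(r)s$ is a homeomorphism from $\R^d$ onto the interior of $K$. We identify $r$ with $\nu(r)$. Then $\cX$ is a closed ball with interior $\R^d$.

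Let $\Lambda(r)$ be the $|\Omega|\times k$ matrix with rows $W_x(r)a_x\T$, and put $n_v(r)=\Lambda(r)v/\|\Lambda(r)v\|_1$. The next two lemmas are proved in the appendix.

\begin{lemma}
\label{lem:sensor}
The sensor is irreducible. For $v\in\cN$, the functions $n_v$ and $m_v$ extend continuously to $\cX$, the latter with values in $[-\infty,\infty]$.
\end{lemma}

\begin{lemma}
\label{lem:frame}
There is a continuous $|\Omega|\times k$ matrix function $\Theta$ on $\cX$ whose columns at each $\xi$ form an orthonormal basis of the span of $\{n_v(\xi):v\in\cN\}$.
\end{lemma}

For $r\in\R^d$ this span is the column space of $\Lambda(r)$. Hence $P(r)=\Lambda(r)\T\Theta(r)$ is continuous and invertible, and
\begin{equation}
\sum_xw_xW_x(r)a_x=P(r)\Theta(r)\T w \label{eq:frame}
\end{equation}
for every $w\in\R^\Omega$.

\begin{lemma}
\label{lem:balance}
If $\xi\in\cX$ and $m(\xi)<\infty$, then $\Theta(\xi)\T w=0$ for some $w\in(0,\infty)^\Omega$.
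\end{lemma}

\begin{proof}
Let $\kappa=C\exp(m(\xi)+1)$, and take $r\in\R^d$ with $m(r)\le m(\xi)+1$. Suppose that \eqref{eq:frame} is nonzero for all $w\in[1,\kappa]^\Omega$. These values form a compact convex set, so separation gives a $v\ne0$ with $S_v(r)>\kappa S_{-v}(r)$. Both sides are additive over the decomposition in Lemma~\ref{lem:cones}(a), so we may take $v\in\cN$. This contradicts \eqref{eq:ratio}. Thus $\Theta(r)\T w=0$ for some $w\in[1,\kappa]^\Omega$. Now let $r\to\xi$ and use compactness.
\end{proof}

\begin{proposition}
\label{prop:weights}
If $\Phi$ is not essential, there is a continuous $w:\cX\to(0,\infty)^\Omega$ such that $\Theta\T w$ has no zeros on $\cX$.
\end{proposition}

\begin{proof}
Let $\sigma=\Theta\T\one$, and consider the open set $U=\{\xi\in\cX:m(\xi)>M\}$. If $m_v(r)>M$, then \eqref{eq:ratio} gives
\[
\one\T n_v(r)=\frac{S_v(r)-S_{-v}(r)}{S_v(r)+S_{-v}(r)}\ge\frac12 .
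\]
By continuity, every $\xi\in U$ has $\one\T n_v(\xi)\ge1/2$ for some $v\in\cN$. So $\sigma$ has no zeros on $U$.

We claim that $\sigma$ is not essential on $U$. On $U\cap\R^d=D_M$ we have $\sigma(r)=P(r)^{-1}g(r)$. Through $P(tr)^{-1}g(r)$, this is homotopic to $P(0)^{-1}g(r)$, which is not essential by Lemma~\ref{lem:infinity}. It remains to deform $U$ within itself into $D_M$. View $U$ as a subset of $K$. It is a proper subset, since $m$ vanishes at $r=0$. Fix an interior point $o$ of $K$ and put $\delta(\xi)=\operatorname{dist}(\xi,K\setminus U)/(2\operatorname{diam}K)$. For $\xi\in U$, the points $\xi+t\delta(\xi)(o-\xi)$ stay in $U$ for $0\le t\le1$, and are interior to $K$ for $t=1$. The claim follows.

Borsuk's extension lemma states that a null-homotopic map from a closed subset of a metric space into an open subset of $\R^k$ extends to the whole space \cite[Lemma~62.1]{Munkres}. Hence there is a continuous $\tilde\sigma:\cX\to\R^k\setminus\{0\}$ that equals $\sigma$ on $\{m\ge M+1\}$.

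Near each $\xi_0\in\cX$ we now find continuous positive weights $w$ for which $\Theta\T w$ is a positive multiple of $\tilde\sigma$. If $m(\xi_0)=\infty$, take $w=\one$ on $\{m>M+1\}$. Otherwise, take $w_0$ from Lemma~\ref{lem:balance} and put
\[
w(\xi)=\bigl(I-\Theta(\xi)\Theta(\xi)\T\bigr)w_0+\varepsilon\,\Theta(\xi)\tilde\sigma(\xi).
\]
Then $\Theta\T w=\varepsilon\tilde\sigma$. The first term equals $w_0$ at $\xi_0$, so $w$ is positive near $\xi_0$ for small $\varepsilon>0$. Both properties survive convex combinations, and a partition of unity on $\cX$ completes the construction.
\end{proof}

Suppose now that (iii) fails, and take $w$ from Proposition~\ref{prop:weights}. Applying Tietze's theorem to $\ln w_x$, we extend $w$ to a positive continuous function on the simplex of all distributions on $E$. For $z\in E^N$ let $\hat z$ be the empirical distribution of $z_1,\dots,z_N$, and form the Bernstein polynomials
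\[
w^{N}(\xi)=\sum_{z\in E^N}w(\hat z)\prod_{l=1}^N\xi_{z_l}.
\]
By Chebyshev's inequality and uniform continuity, $w^N\to w$ uniformly. As $\cX$ is compact, we can fix $N$ such that $\Theta\T w^N$ has no zeros on $\cX$.

Run the original process alongside $N$ independent sensors, and then divide all rates out of $(x,z)$ by the constant $w_x(\hat z)$. This is a version with environment rates of the stated form, and it is reversible if the original process is. Its steady-state distribution is proportional to
\[
W_x(r)\,w_x(\hat z)\prod_{l=1}^N\nu_{z_l}(r),
\]
so the marginal on $\Omega$ is proportional to $W_x(r)w^N_x(\nu(r))$. By \eqref{eq:frame}, its performance differs from $\gamma$ for every $r$. Hence (i) fails, and Theorem~\ref{thm:main} is proved.

\subsection{Proofs of Proposition~\ref{prop:tools} and Theorem~\ref{thm:aligned}}
\label{sec:consequences}

In part (a) of the proposition we have $\psi(r)\in Y(r)$. By Lemma~\ref{lem:cones}, $r\in D$ and the segment from $\psi(r)$ to $\Phi(r)$ lies in $Y(r)$. In part (b), homogeneity of $m$ shows that $D_M$ contains the exterior of a ball, and Lemma~\ref{lem:infinity} applies.

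Part (c) is immediate for $k=1$. In general, $D$ deformation retracts onto its intersection with the unit sphere, which is a manifold of dimension $d-1$. For $k>d$, all maps from it to the $(k-1)$-sphere are null-homotopic by cellular approximation. For $k=d\ge2$, Hopf's theorem \cite[Ch.~8]{Spanier} classifies these maps by the top integral cohomology group. This group vanishes for a proper open subset of the sphere, and for the whole sphere it records the degree. This proves Proposition~\ref{prop:tools}.

Theorem~\ref{thm:aligned} is trivial if all $f_x$ coincide. Otherwise, delete rows of $B$ that give redundant measures, so that the $f_x$ affinely span $\R^k$. Then $B\T$ is injective. Let $\gamma\in\cA$ and $\|v\|_2=1$. A state that is dominant at $B\T v$ maximizes $v\T f_x$, and so has $v\T a_x>0$. By Proposition~\ref{prop:tools}(a), the map $v\mapsto\Phi(B\T v)$ is homotopic to the inclusion of the unit sphere, which is essential. Hence $\Phi$ is essential, and Theorem~\ref{thm:main} applies. Targets outside $\cA$ are never achievable, and Theorem~\ref{thm:aligned} follows.

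\section{Algorithm}
\label{sec:algorithm}

We now turn the criterion into a finite procedure. We make no claim about its efficiency.

\subsection{Description}

The determinant of $(f_{x_1}-\gamma,\dots,f_{x_k}-\gamma)$ is an affine function of $\gamma$. The signs of all these determinants divide $\cA$ into finitely many relatively open polytopes, which we call \emph{cells}. When the $f_x$ are rational, choose a rational $\gamma$ in each cell and proceed as follows.

First, triangulate the boundary of $[-1,1]^d$ so that on each simplex $\Phi$ is affine and no coordinate of $\Phi$ takes both signs. This requires cutting along finitely many rational hyperplanes and subdividing. Next, let $\Sigma$ be the subcomplex spanned by the vertices $p$ with $\Phi(p)\ne0$. Give each such vertex the label $\operatorname{sign}(\Phi_i(p))e_i$, where $i$ is the first index with $\Phi_i(p)\neq0$. No simplex has opposite labels, so the labels define a simplicial map $\ell$ from $\Sigma$ to the sphere $\{\|v\|_1=1\}$. Finally, accept the cell if $\ell$ is essential.

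For $k=1$ the last step asks whether both labels occur. For $k=2$ it asks whether the class of $\ell$ in $H^1(\Sigma;\Z)$ is nonzero. For $k\ge3$ we use the algorithm of Filakovsk\'y and Vok\v{r}\'inek \cite{FV}, which decides whether two simplicial maps between finite complexes are homotopic when the target is simply connected.

\subsection{Correctness}

\begin{theorem}
\label{thm:algorithm}
The robust region of a finite irreducible process with rates \eqref{eq:rates} is a union of cells. If the $f_x$ are rational, it is the union of the accepted cells.
\end{theorem}

\begin{proof}
Each $v\in\cN$ is the normalized coefficient vector of a linear form $u\mapsto\pm\det(a_{x_1},\dots,a_{x_{k-1}},u)$. The signs that define a cell determine which of these forms are nonzero, which define the same hyperplane, and their signs at every $a_x$. When $\gamma$ moves along a segment in a cell, the vectors $v$ thus move continuously, while the corresponding functions $h_v$ stay fixed. By Lemma~\ref{lem:cones}(c), $D$ stays fixed and $\Phi$ changes by a homotopy. Theorem~\ref{thm:main} gives the first claim.

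By the choice of the triangulation, $\Phi$ vanishes at a point if and only if it vanishes at all vertices of the smallest simplex containing that point. So $D$ deformation retracts onto $\Sigma$: first radially onto its intersection with the boundary of the cube, and then by shrinking to zero the barycentric weights of the vertices where $\Phi=0$. On each simplex of $\Sigma$, the maps $\Phi$ and $\ell$ take nonzero values in a common closed orthant. They are therefore homotopic along straight lines, and the second claim follows.
\end{proof}

\subsection{Why a degree test does not suffice}

Homotopy classes beyond the degree already occur in reversible networks, once the performance measures are allowed to differ from the exponents.

\begin{proposition}
\label{prop:universal}
Let $\varphi:\R^d\to\R^k$ be continuous and consist of finitely many linear pieces with integer coefficients on polyhedral cones. Then $\varphi$ is the map \eqref{eq:varphi} for some partition of a reversible network in which every rate is $1$ or one of the $\exp(r_i)$.
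\end{proposition}

\begin{proof}
Let $G_0(r)$ be a large integer multiple of $\sum_u|u\T r|$, where $u$ runs over integer normals of the hyperplanes along which $\varphi$ bends. Then $G_0$ and all $G_j=G_0+\varphi_j$ are convex, so they are the support functions of lattice polytopes $K_0,\dots,K_k$. Add a large cube $[-R,R]^d$, with $R$ an integer, to each polytope, so that all of them contain the origin. This does not change $G_j-G_0$.

Let $\Omega_j=\{j\}\times(K_j\cap\Z^d)$, with the same moves as a sensor. Each $\Omega_j$ is connected by the first paragraph of Appendix~\ref{app:sensor}. Join $(j,0)$ and $(0,0)$ at rate $1$ in both directions for $j\ge1$. The process is reversible, with $\pi_{(j,s)}(r)$ proportional to $\exp(s\T r)$, so \eqref{eq:varphi} returns $\varphi$.
\end{proof}

For example, take a rational piecewise linear representative of the Hopf map, from the boundary of $[-1,1]^4$ to $\R^3\setminus\{0\}$. Extend it homogeneously and clear denominators. In the resulting network, four parameters robustly achieve every positive distribution over four groups of states. The restriction of the Hopf map to an equatorial $2$-sphere is null-homotopic. So if any one parameter is frozen, no target is robustly achievable, although there are still as many parameters as measures.

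\section{Conclusion}

For finite irreducible processes with monomial rates, robust achievability is decided by the homotopy class of one piecewise linear map. The convex-hull description found in \cite{SBL} does not depend on reversibility. It holds for every aligned process, and it survives modulation and bounded continuous changes of the rates.

The theorem does not describe the additional targets that a single process may achieve thanks to its particular constants. Our converse also uses an environment that responds to the parameters, and we do not claim it for changes of the constants $q_{x,y}$ alone.

Finally, the parameters are obtained here from a topological argument, which provides no convex objective to minimize. It would be useful to know for which aligned processes an online rule such as that of \cite{SBL} still finds them.

\appendix

\subsection{Proof of Lemma~\ref{lem:sensor}}
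\label{app:sensor}

We can write $K=K'+[0,1]^d$ with $K'$ compact and convex. A lattice point $s$ lies in $K$ exactly when the cube $s-[0,1]^d$ meets $K'$. The intersections of these cubes with $K'$ form a finite closed cover of a connected set, so any two are linked by a chain of overlapping ones. The lattice points whose cubes contain a given point of $K'$ form a product of sets of one or two consecutive integers, and are connected by unit steps. Hence $K\cap\Z^d$ is connected by unit steps, and the sensor is irreducible.

For every $r$, the largest $\nu_s(r)$ is attained at a vertex of $K$ and is at least $1/|E|$. Every $\xi\in\cX$ therefore has $\xi_s>0$ for some vertex $s$. This vertex is the sum of a sublist of $u_1,\dots,u_J$, so for each $j$ one of $s\pm u_j$ lies in $E$. The formula
\[
u_j\T r=\pm\ln\bigl(\nu_{s\pm u_j}(r)/\nu_s(r)\bigr)
\]
extends $u_j\T r$ continuously to a neighbourhood of $\xi$, with values in $[-\infty,\infty]$. These local extensions agree because $\R^d$ is dense in $\cX$.

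The function $m_v$ is a maximum of minima of forms $(c_\tau-c_{\tau'})\T r$, so it extends as well. Next, $\|\Lambda(r)v\|_1$ is a sum of terms $t_1,\dots,t_n$, each a positive constant times some $\exp(c_\tau\T r)$. Every ratio $t_j/t_i$ extends continuously with values in $[0,\infty]$. Hence each share $t_i/\sum_jt_j=(\sum_jt_j/t_i)^{-1}$ extends continuously with values in $[0,1]$. The entries of $n_v$ are signed sums of these shares. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:frame}}

Let $L(\xi)$ be the span of the vectors $n_v(\xi)$, $v\in\cN$. For $r\in\R^d$ it has dimension $k$, because $\Lambda(r)$ has rank $k$ and $\cN$ spans $\R^k$ by Lemma~\ref{lem:cones}(a). Taking limits gives $\dim L(\xi)\le k$ on all of $\cX$.

For the reverse inequality, take a sequence of points $r$ converging to $\xi$. At each of them, choose states $x_1,\dots,x_k$ that maximize
\[
\bigl|\det\bigl(W_{x_1}(r)a_{x_1},\dots,W_{x_k}(r)a_{x_k}\bigr)\bigr|.
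\]
Pass to a subsequence on which these states do not change. Let $v_i\in\cN$ be orthogonal to all $a_{x_j}$ with $j\ne i$. Replacing the $i$-th column by $W_y(r)a_y$ cannot increase the absolute determinant, so
\[
W_y(r)|v_i\T a_y|\le W_{x_i}(r)|v_i\T a_{x_i}|\quad\text{for all }y\in\Omega.
\]
Thus the $x_i$-entry of $n_{v_i}(r)$ has absolute value at least $1/|\Omega|$, while its $x_j$-entries vanish for $j\ne i$. The same holds in the limit, and $n_{v_1}(\xi),\dots,n_{v_k}(\xi)$ are linearly independent.

The spaces $L(\xi)$ are spanned by continuous vector functions and have constant dimension, so they form a vector bundle over $\cX$. Every vector bundle over a compact contractible Hausdorff space is trivial \cite[Ch.~1]{Hatcher}. Applying the Gram--Schmidt procedure to a trivialization gives $\Theta$. \hfill$\Box$

\end{document}
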